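# Eliminating Bad Local Minima of the Population Loss with Unequal Weight Decay: The Sharp Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Sun and Srikant showed that a two-layer ReLU network with generic neuron-wise weight decay has no bad local minimum once it has more neurons than samples. We ask what remains of this when the width is fixed and the number of samples is arbitrarily large, or infinite. We first show that, for inputs with regular densities in any dimension $d$, coefficients spread over a relative range $\Delta$ make every local minimum near-optimal at width $O(\Delta^{-(d-1)/3})$. For convolutional networks with a fixed filter size, the required width is linear in $d$. We then prove that no choice of coefficients in this range improves the exponent. Finally, in the Gaussian teacher–student model with $m$ neurons and the best coefficients, the worst local minimum has squared error $m^{-3/(d-1)}$, up to a logarithmic factor. With equal coefficients its error is of constant order at every width.

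## 1 Introduction

Guarantees for all local minima of a neural network usually come from overparameterization. Liang, Sun and Srikant [1] give each neuron of a two-layer ReLU network its own weight decay coefficient $\lambda_j$. At a local minimum, each active neuron imposes one equation on the $n$ residuals. For generic coefficients, $n+1$ such equations are inconsistent, so some neuron is inactive. An inactive neuron in turn certifies small test error.

This argument requires a wider network whenever more data are collected, and it says nothing about the population loss. We therefore ask: does unequal weight decay still force an inactive neuron when the residual has infinitely many degrees of freedom, and if so, at what width?

Our starting point is that the coefficient of an active neuron is, up to sign, a *critical value* of one function on the sphere, namely the correlation between the residual and a ReLU. It then suffices to show that this function has too few critical values to accommodate all the coefficients. Sard's theorem does not apply in high dimension, because the residual inherits the kinks of the network. We prove a quantitative substitute that holds in every dimension, uniformly over all networks of bounded norm. A matching construction shows that the resulting width is necessary.

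### 1.1 Relationship to prior work

- *Inactive neurons.* Generic coefficients were used to force an inactive neuron in [1, 2]. The use of such a neuron as a certificate of optimality appears in [3], and the passage to classification error is from [1]. For ordinary weight decay, [4] excludes bad valleys and [5] controls most activation regions. In [1, 2, 4, 5] the width exceeds $n$. We keep the loss of [1] and remove this dependence, at the price of a regularity assumption.

- *Results without overparameterization.* Energy barriers decay with the width [6, 7], but this does not exclude bad local minima. With a concave penalty, local minima in the space of measures are finite networks that fit well, even with infinite data [8]. That notion of locality allows neurons to be added, whereas our width is fixed.

- *Teacher–student models.* The unregularized Gaussian population loss has spurious local minima [9], and they can persist at every width [10]. A skip connection removes those with nonnegative output weights when the teacher is planar and positive [10]. Theorem 4 gives an approximate guarantee for all teachers of bounded norm, with any signs and in any dimension.

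- *Sard-type theorems.* Mean-field convergence proofs assume a Sard property for the same correlation function [11, 12]. Wojtowytsch [12] verifies it in dimension two and shows that related functions can violate it in high dimension. Our proof uses Yomdin's method of local polynomial approximation [13], with the errors summed over cubes as in [14]. Our lower bounds adapt Whitney's construction [15].

## 2 Preliminaries

**Network.** Fix $2\le r\le d$ and write $k=r-1$. A *patch* $I$ is a set of $r$ consecutive coordinates. Neuron $j$ reads the patch $I(j)$, and
$$f(x;\theta)=\sum_{j=1}^m a_j\,(w_j^\top x_{I(j)})_+,\qquad w_j\in\mathbb R^r .$$
This is the convolutional network (CNN) of [1], which has no weight sharing. The case $r=d$ is the fully connected network (FNN). A neuron is *inactive* if $(a_j,w_j)=0$. The unit sphere of $\mathbb R^r$ is denoted by $\mathbb S$.

**Loss and error.** For labels $Y\in\{-1,1\}$, let
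$$L(\theta;\lambda)=\mathbb E\,\ell(-Yf(X;\theta))+\frac12\sum_{j}\lambda_j\big(a_j^2+\|w_j\|^2\big),\qquad \mathrm{err}(\theta)=\mathbb P(Yf(X;\theta)\le0).$$
Replacing $\mathbb E$ by the average over $n$ independent samples gives $L_n$. Then $nL_n$ is the loss of [1] with coefficients $n\lambda_j$.

Fix $\lambda_0\in(0,1]$. We write $J$ and $J_n$ for these losses with all coefficients equal to $\lambda_0$. Their infima over networks of all widths are $J^*$ and $J_n^*$.

**Coefficients.** Let $0<\Delta\le1/2$, and divide $[(1-\Delta)\lambda_0,\lambda_0]$ into $M$ equal bins. We call $\lambda$ *$M$-spread* if its entries lie in this interval and, on every patch, occupy more than $M/2$ bins. One coefficient per bin and patch is an example. So are $m'$ independent uniform coefficients per patch, except with probability at most $d\,2^{M-m'}$.

**A Fourier norm.** For $q(x)=\int e^{i\xi^\top x}\nu(d\xi)$ on $\mathbb R^r$, put
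$$\|q\|_{\mathcal F}=\sup_{R\ge0}\,(1+R)\,|\nu|(\{\|\xi\|\ge R\}).$$
This is a weak form of Barron's norm [16]. It dominates $\|q\|_\infty$ and, unlike Barron's norm, allows ReLU kinks.

## 3 Assumptions

**Assumption 1 (Loss function).** The function $\ell\ge0$ is $C^\infty$, with $0\le\ell'\le1$, $0\le\ell''\le1$ and $\ell'(0)>0$.

**Assumption 2 (Regularity).** For every patch $I$, $\|X_I\|\le1$ almost surely. Moreover, there is a random variable $Z$ that determines $(X_{I^c},Y)$, given which $X_I$ has a density satisfying $\mathbb E\|p(\cdot\mid Z)\|_{\mathcal F}\le B$.

**Remark:** For an FNN, it suffices that both classes have smooth densities supported in the unit ball. Small input noise also suffices. Let $(X^0,Y)$ be arbitrary and let $X=X^0+N$ have its patches in the unit ball. Suppose $N$ is independent of $(X^0,Y)$ and has i.i.d. coordinates with a smooth compactly supported density. Taking $Z=(X^0,Y,N_{I^c})$ gives a $B$ that depends only on $r$ and the noise.

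The last assumption is the margin condition of [1]. It is used only for the bounds on test error.

**Assumption 3 (Margin).** There are $\gamma\in(0,1]$, $\varepsilon\ge0$ and a network $h$ of any width, with $\sum_j|a_j|\|w_j\|\le1$, such that $\mathbb P(Yh(X)\ge\gamma)\ge1-\varepsilon$.

## 4 All Local Minima Are Good at a Fixed Width

We begin with infinitely many samples.

**Theorem 1.** Under Assumptions 1 and 2, there is $C=C(r,\ell,B,\lambda_0)$ with the following property. If $M\ge C\Delta^{-(r-1)/3}$ and $\lambda$ is $M$-spread, then at every local minimum $\theta$ of $L(\cdot\,;\lambda)$:

1. every patch has an inactive neuron;
2. $J(\theta)\le J^*/(1-\Delta)$;
3. under Assumption 3, $\mathrm{err}(\theta)\le\dfrac{\lambda_0+2\varepsilon}{\gamma\ell'(0)}$.

**Remarks:** See Appendix D for the proof. (1) The constant does not depend on $d$. A CNN therefore needs only $M(d-r+1)$ neurons, in place of $(n+1)(d-r+1)$. (2) For the logistic loss and fixed $r$, the constant is polynomial in $B$ and $1/\lambda_0$.

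The same width works for every sufficiently large sample.

**Theorem 2.** Under Assumptions 1 and 2, there is $C=C(r,\ell,B,\lambda_0)$ such that, if
$$n\ge C\Delta^{-2(r+2)/3}\ln(2d/\delta),$$
the following holds with probability at least $1-\delta$. For all $M\ge C\Delta^{-(r-1)/3}$ and all $M$-spread $\lambda$, every local minimum $\theta$ of $L_n(\cdot\,;\lambda)$ has an inactive neuron on every patch and satisfies $J_n(\theta)\le J_n^*/(1-\Delta)$. Under Assumption 3, it also satisfies
$$\mathrm{err}(\theta)\le\frac{2\lambda_0+2\varepsilon}{\gamma\ell'(0)}.$$

**Remark:** See Appendix D for the proof. Here $\lambda_0$ is set by the target error and does not shrink with $n$. There is no data-dependent exceptional set of coefficients.

## 5 Can Fewer Neurons Suffice?

The exponent $(r-1)/3$ cannot be improved, however the coefficients are placed in their interval.

**Theorem 3.** Let $r=d$, let $\ell(t)=\ln(1+e^t)$, and let $0<\varepsilon<1/2$. There are $B,c>0$, depending only on $d$ and $\varepsilon$, with the following property. Suppose that
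$$\lambda_0\le c,\qquad m\le c\,(\Delta\lambda_0)^{-(d-1)/3},\qquad \lambda\in[(1-\Delta)\lambda_0,\lambda_0]^m .$$
Then there is a distribution satisfying Assumptions 2 and 3, with $\gamma=1/16$, for which $L(\cdot\,;\lambda)$ has a strict local minimum with $\mathrm{err}(\theta)\ge1-\varepsilon$. A local minimum with this error persists for all nearby $\lambda$, and almost surely for $L_n$ with all large $n$.

**Remarks:** See Appendix F for the proof. (1) For fixed $d$, $\varepsilon$ and $\lambda_0$, the worst test error of a local minimum thus drops from at least $1-\varepsilon$ to at most $32(\lambda_0+2\varepsilon)$ at a width of exact order $\Delta^{-(d-1)/3}$. (2) The bad network vanishes on a component of mass $1-\varepsilon$ with balanced labels. Assigning a default label to the output zero still leaves error at least $(1-\varepsilon)/2$.

## 6 The Optimal Rate for Teacher Networks

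We now allow arbitrary positive coefficients and ask how small the error of the worst local minimum can be made. Let $r=d$ and $X\sim\mathcal N(0,I_d)$. For a signed measure $\mu$ on $\mathbb S$, let
$$f_\mu(x)=\int(v^\top x)_+\,\mu(dv).$$
A *teacher* is a function $f^*=f_\mu$ with total variation $\|\mu\|\le1$. This includes every finite network with $\sum_j|a_j|\|w_j\|\le1$. In this section,
$$\mathcal E(\theta)=\mathbb E\big(f(X;\theta)-f^*(X)\big)^2,\qquad L(\theta;\lambda)=\frac12\mathcal E(\theta)+\frac12\sum_j\lambda_j\big(a_j^2+\|w_j\|^2\big).$$

**Theorem 4.** There are $C,c>0$, depending only on $d$, such that the following hold.

1. Let $0<\alpha\le1/2$, $m\ge C\alpha^{-(d-1)/3}\ln(1/\alpha)$ and $\lambda_j=\alpha^{j/m}$. For every teacher, every local minimum has $\mathcal E(\theta)\le2\alpha$.
2. For every $m$ and every $\lambda\in(0,\infty)^m$, some teacher admits a strict local minimum with $\mathcal E(\theta)\ge c\,m^{-3/(d-1)}$. If all $\lambda_j$ are equal, some teacher admits one with $\mathcal E(\theta)\ge c$.

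Consequently, after adjusting the constants, for all $m\ge2$,
$$c\,m^{-3/(d-1)}\ \le\ \inf_{\lambda}\ \sup_{f^*}\ \sup_{\theta\text{ local minimum}}\mathcal E(\theta)\ \le\ C\Big(\frac{\ln m}{m}\Big)^{3/(d-1)} .$$

**Remarks:** See Appendix G for the proof. (1) The best network with $m$ neurons has squared error $O(m^{-1-3/(d-1)})$ [17]. Guaranteeing every local minimum therefore costs a factor of order $m$ against this rate. (2) Because the minima in part 2 are strict, a nearby local minimum survives when the teacher is approximated by a finite network.

## 7 Conclusions

The inactive neuron of [1] does not depend on the sample being finite. For regular inputs, it appears at a width determined by the spread of the coefficients, with sharp exponent $(r-1)/3$. These results concern the landscape and give no running time. We have not optimized the dependence on $\lambda_0$ in Theorem 1, and we do not know whether the logarithm in Theorem 4 is necessary.

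## Appendix A: Conditions at a Local Minimum

Define the residual $z=Y\ell'(-Yf(X))$ for classification and $z=f^*(X)-f(X)$ for Section 6. Put
$$G_I(w)=\mathbb E\big[z\,(w^\top X_I)_+\big],\qquad D_I(w)=\mathbb E\big[z\,\mathbb 1\{w^\top X_I>0\}X_I\big].$$
Then $G_I(w)=w^\top D_I(w)$. If $X_I$ has a density, then $D_I=\nabla G_I$ away from the origin.

The next lemma collects standard facts (compare [1, 3]). It also holds with sample averages in place of $\mathbb E$.

**Lemma 1.** Let $\theta$ be a local minimum, and let $I=I(j)$.

1. $|a_j|=\|w_j\|$ and $a_jG_I(w_j)=\lambda_ja_j^2$. Hence $\mathbb E[zf]=\sum_j\lambda_ja_j^2$.
2. If neuron $j$ is active and $u=w_j/\|w_j\|$, then
$$\|D_I(u)-\operatorname{sgn}(a_j)\lambda_ju\|\le\mathbb E\big[|z|\,\|X_I\|\,\mathbb 1\{u^\top X_I=0\}\big].$$
3. If neuron $j$ is inactive, then $\max_{\mathbb S}|G_I|\le\lambda_j$.

Moreover, let $\theta$ be any point satisfying the identities in part 1. For every $\theta'$ of any width, with patches $I'(j)$ and coefficients $\lambda'$,
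$$L(\theta';\lambda')-L(\theta;\lambda)\ge\sum_j\Big[\frac{\lambda'_j}2\big(a_j'^2+\|w'_j\|^2\big)-a'_jG_{I'(j)}(w'_j)\Big].\tag{1}$$

**Proof:** Differentiating along the separate rescalings of $a_j$ and $w_j$ gives $\lambda_ja_j^2=a_jG_I(w_j)=\lambda_j\|w_j\|^2$. This is part 1.

For part 2, the one-sided derivative in $w_j$ along $v$ is
$$-a_jD_I(u)^\top v-a_j\mathbb E\big[z\,\mathbb 1\{u^\top X_I=0\}(v^\top X_I)_+\big]+\lambda_jw_j^\top v\ \ge0 .$$
Divide by $|a_j|$ and optimize over unit vectors $v$.

For part 3, replacing the neuron by $(\pm t,tu)$, with $t>0$ and $u\in\mathbb S$, changes the loss by $t^2(\lambda_j\mp G_I(u))+O(t^4)$.

Finally, by convexity the data term changes by at least $\mathbb E[zf]-\mathbb E[zf(X;\theta')]$. Since $\mathbb E[zf]$ equals the penalty at $\theta$, this gives (1). ∎

## Appendix B: Regularity of the Residual

Fix a smooth function $\chi$ on $\mathbb R^r$ that equals $1$ on the unit ball and is supported in the ball of radius $2$. Let $\tau$ be the continuous $4$-periodic function that equals $t_+$ on $[-1,1]$ and is linear on $[1,3]$. Unless indicated otherwise, constants in Appendices B and C depend only on $r$.

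**Lemma 2.**

1. $\|q_1q_2\|_{\mathcal F}\le4\|q_1\|_{\mathcal F}\|q_2\|_{\mathcal F}$. If $q$ is supported in the ball of radius $2$, then $\|q\|_{\mathcal F}\le C\|q\|_{C^{r+1}}$.
2. If $\|v\|\le1$ and $b\in\mathbb R$, then $x\mapsto\tau(v^\top x+b)$ has norm at most $C$.
3. If $F$ is real, $\|F\|_{\mathcal F}\le V$ and $\phi\in C^\infty(\mathbb R)$, then $\|\chi\,\phi(F)\|_{\mathcal F}\le C(r,\phi,V)$. If every derivative of $\phi$ is bounded, this bound is polynomial in $V$.

**Proof:** **(1)** If a sum of two frequencies has norm at least $R$, one of them has norm at least $R/2$. This gives the product bound. The second bound follows from $|\hat q(\xi)|\le C\|q\|_{C^{r+1}}(1+\|\xi\|)^{-r-1}$.

**(2)** The $l$-th Fourier coefficient of $\tau$ is $O((1+|l|)^{-2})$.

**(3)** We use the frequency splitting familiar from the Wiener–Lévy theorem. Suppose first that the Fourier measure of $q$ has total variation at most $1$. The argument of part 1 gives $\|q^j\|_{\mathcal F}\le j^2\|q\|_{\mathcal F}$, and hence $\|e^{iq}\|_{\mathcal F}\le1+2e\|q\|_{\mathcal F}$.

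For $t\in\mathbb R$, put $A=1+|t|V$. Write $tF=q_1+q_2$, where $q_1$ contains the frequencies of norm less than $A$. The Fourier measure of $q_2$ has total variation at most $1$, so $\|e^{iq_2}\|_{\mathcal F}\le CA$.

The function $q_1$ is real, and its derivatives of order $l$ are bounded by $A^{l+1}$. Hence $\|\chi e^{iq_1}\|_{C^{r+1}}\le CA^{2r+2}$, and part 1 gives
$$\|\chi e^{itF}\|_{\mathcal F}\le C(1+|t|V)^{2r+3}.$$
Since $|F|\le V$, we may multiply $\phi$ by a cutoff that equals $1$ on $[-V,V]$ and vanishes outside $[-V-1,V+1]$. Then $\hat\phi$ decays faster than every power. Integrating the last bound against $|\hat\phi(t)|$ proves the claim. If all derivatives of $\phi$ are bounded, then $|\hat\phi(t)|\le C_{N,\phi}(1+V)^2(1+|t|)^{-N}$ for every $N$, which gives the polynomial dependence. ∎

## Appendix C: Covering the Critical Values

We use the following theorem of Yomdin [13].

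> Let $P$ be a polynomial of degree at most $s$ on $\mathbb R^k$. The values of $P$ at those points of a ball of radius $h$ where $\|\nabla P\|\le\zeta$ can be covered by $C(k,s)$ intervals of length $\zeta h$.

The next lemma is the main step of the paper.

**Lemma 3.** Let $\rho$ be real and supported in the unit ball, with $\|\rho\|_{\mathcal F}\le K$. Let $G(w)=\int\rho(x)(w^\top x)_+\,dx$. For every integer $R\ge1$ and every $\eta\ge0$, the set
$$\{\,|t| : \|\nabla G(u)-tu\|\le\eta\text{ for some }u\in\mathbb S\,\}$$
is covered by at most $CR^k$ intervals of total length at most $C(KR^{-3}+\eta R^k)$.

**Proof:** **(1) $G$ is a superposition of localized bumps.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^r$. By Lemma 2, the function $\rho/\varphi=\rho\cdot(\chi/\varphi)$ has a Fourier measure $\nu$ with
$$|\nu|(\{\|\xi\|\ge s\})\le CK/(1+s)\qquad(s\ge0).\tag{2}$$
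For $u\in\mathbb S$, write $\xi_\perp=\xi-(u^\top\xi)u$. Then $G(u)=\int\Phi_\xi(u)\,\nu(d\xi)$, where
$$\Phi_\xi(u)=\int e^{i\xi^\top x}(u^\top x)_+\varphi(x)\,dx=e^{-\|\xi_\perp\|^2/2}\,\Omega(u^\top\xi),\qquad \Omega(t)=\int_0^\infty\frac{s\,e^{its-s^2/2}}{\sqrt{2\pi}}\,ds .$$
Two integrations by parts give $|\Omega^{(l)}(t)|\le C_l(1+|t|)^{-2}$ for every $l\ge0$.

Parametrize $\mathbb S$ by radial projection $u(\omega)$, $\omega\in[-1,1]^k$, from the $2r$ faces of $[-1,1]^r$. Write $\langle\xi\rangle=1+\|\xi\|$. Every $\omega$-derivative of $\xi_\perp$ and of $u^\top\xi$ is $O(\|\xi\|)$. Also $\langle\xi\rangle\le(1+\|\xi_\perp\|)(1+|u^\top\xi|)$. The chain rule therefore gives
$$\|\nabla_\omega^l\,\Phi_\xi(u(\omega))\|\le C_l\,\langle\xi\rangle^{l-2}e^{-\|\xi_\perp\|^2/4}.\tag{3}$$

Divide each face into $R^k$ equal cubes $Q$. We have $\|\xi_\perp\|\ge c\|\xi\|\operatorname{dist}(u,\pm\xi/\|\xi\|)$. For each $j\ge1$, at most $Cj^k$ cubes have images within distance $j/R$ of these two points. Summing over $j$, and using the trivial bound $CR^k$ when $\|\xi\|\le1$, gives
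$$\sum_Q\sup_Qe^{-\|\xi_\perp\|^2/4}\le C\big(1+R/\langle\xi\rangle\big)^k.\tag{4}$$

**(2) The approximation errors are summable.** Write $g(\omega)=G(u(\omega))=g_1+g_2$, where $g_1$ collects the frequencies $\|\xi\|<R$. Both parts are real. Let $P_Q$ be the Taylor polynomial of $g_1$ of degree $k+3$ at the center of $Q$, plus the value of $g_2$ there. Put
$$e_Q=R^{-1}\sup_Q\|\nabla(g-P_Q)\|.$$
Then $|g-P_Q|\le Ce_Q$ on $Q$, and
$$e_Q\le CR^{-k-4}\sup_Q\|\nabla^{k+4}g_1\|+R^{-1}\sup_Q\|\nabla g_2\|.$$
By (3) and (4),
$$\sum_Qe_Q\le CR^{-4}\int_{\|\xi\|<R}\langle\xi\rangle^2\,d|\nu|+CR^{-1}\int_{\|\xi\|\ge R}\langle\xi\rangle^{-1}\,d|\nu|.$$
By (2), the first integral is at most $CKR$ and the second is at most $CKR^{-2}$. Hence $\sum_Qe_Q\le CKR^{-3}$.

**(3) The covering.** Suppose that $\|\nabla G(u)-tu\|\le\eta$, with $u=u(\omega)$ and $\omega\in Q$. The radial component gives $|g(\omega)-t|\le\eta$, because $u^\top\nabla G(u)=G(u)$. The tangential component gives $\|\nabla g(\omega)\|\le C\eta$. Thus
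$$\|\nabla P_Q(\omega)\|\le Re_Q+C\eta,\qquad|P_Q(\omega)-t|\le Ce_Q+\eta .$$
By Yomdin's theorem, all such $t$ lie in $C$ intervals of length $C(e_Q+\eta)$. Sum over $Q$ and take absolute values. ∎

## Appendix D: Proofs of Theorems 1 and 2

Constants in this appendix depend on $r,\ell,B,\lambda_0$.

**Proof of Theorem 1:** Convexity and $\ell\ge0$ give $t\,\ell'(-t)\le\ell(0)$. By Lemma 1, every local minimum of $L$ or $L_n$ therefore satisfies
$$\sum_j|a_j|\|w_j\|\le V:=2\ell(0)/\lambda_0.\tag{5}$$

Consider any network satisfying (5), and fix a patch $I$. Since all patches have norm at most $1$, replacing each nonzero unit $(w_j^\top x)_+$ by $\|w_j\|\tau(w_j^\top x/\|w_j\|)$ does not change $f(X)$. Given $Z$, the result is a function $F_Z$ of $X_I$, and $\|F_Z\|_{\mathcal F}\le CV$ by Lemma 2. Consequently $G_I(w)=\int\rho(x)(w^\top x)_+dx$, where
$$\rho(x)=\mathbb E\big[Y\,p(x\mid Z)\,\chi(x)\,\ell'(-YF_Z(x))\big].$$
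Lemma 2 and Assumption 2 give $\|\rho\|_{\mathcal F}\le C$.

Apply Lemma 3 with $R=\lceil C_1\Delta^{-1/3}\rceil$ and $\eta=c_1\Delta R^{-k}$. Choose $C_1$ large and $c_1\le\lambda_0$ small, so that the total length is at most $\Delta\lambda_0/4$. An interval of length $s$ meets at most $2+sM/(\Delta\lambda_0)$ bins. The covering therefore meets at most $CR^k+M/4\le M/2$ bins, provided $M\ge C\Delta^{-k/3}$. Since $\lambda$ is $M$-spread, some neuron $j$ on the patch $I$ satisfies
$$\|\nabla G_I(u)\pm\lambda_ju\|>\eta\quad\text{for all }u\in\mathbb S\text{ and both signs.}\tag{6}$$

At a local minimum of $L$, the right side in part 2 of Lemma 1 vanishes, so this neuron is inactive. This proves the first claim, and gives $\max_{\mathbb S}|G_I|\le\lambda_0$ for all $I$.

Now take $\lambda'_j=\lambda_0$ in (1). Every bracket is nonnegative, so $L(\theta;\lambda)\le J^*$. Since $(1-\Delta)J(\theta)\le L(\theta;\lambda)$, the second claim follows.

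For the third claim we argue as in [1]. Since $|h(X)|\le1$ and $\ell'$ is nondecreasing with values in $[0,1]$,
$$\max_I\max_{\mathbb S}|G_I|\ge\mathbb E[zh]\ge\gamma\,\mathbb E\,\ell'(-Yf)-2\varepsilon\ge\gamma\ell'(0)\,\mathrm{err}(\theta)-2\varepsilon.\tag{7}$$
The left side is at most $\lambda_0$. ∎

**Proof of Theorem 2:** Let $D_{I,n}$ be the sample version of $D_I$. Each coordinate of its summand is a product of three functions bounded by $1$:

- The factor $\ell'(-yf(x))$. Under (5), these functions have Rademacher complexity at most $CV\sqrt{\ln(2d)/n}$. Indeed, $\ell'$ is $1$-Lipschitz, and $f/V$ lies in the absolute convex hull of at most $d$ classes of single ReLUs, each of complexity $O(n^{-1/2})$.
- The factor $\mathbb 1\{u^\top x_I>0\}$. This class has VC dimension $r$.
- A fixed coordinate of $yx_I$.

The identity $4ab=(a+b)^2-(a-b)^2$ and the contraction inequality bound the complexity of the products by $C\sqrt{\ln(2d)/n}$. Apply symmetrization, McDiarmid's inequality, and a union bound over patches and coordinates. With probability at least $1-\delta$,
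$$\|D_{I,n}(u)-\nabla G_I(u)\|\le C\sqrt{\ln(2d/\delta)/n}$$
for all $I$, all $u\in\mathbb S$ and all networks satisfying (5).

Almost surely, no hyperplane through the origin contains $r$ of the sampled vectors $X_I$. The right side in part 2 of Lemma 1 is then at most $r/n$. Since $\eta$ has order $\Delta^{(r+2)/3}$, the hypothesis on $n$ makes the sum of these two errors at most $\eta$.

At a local minimum of $L_n$, the neuron in (6) is therefore inactive. The bound on $J_n$ follows from the sample version of (1). The population functions satisfy $\max_{\mathbb S}|G_I|\le\lambda_0+\eta\le2\lambda_0$, and (7) bounds the test error. ∎

## Appendix E: Prescribing the Local Maxima

From now on $r=d$, and constants depend only on $d$ unless indicated otherwise. For $\omega\in\mathbb R^k$, let $u(\omega)=(\omega,1)/\|(\omega,1)\|$. We identify a compactly supported function of $\omega$ with the even function on $\mathbb S$ that takes the same value at $\pm u(\omega)$ and vanishes on the equator. Define
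$$\mathcal K\mu(u)=\mathbb E\big[f_\mu(X)(u^\top X)_+\big],\qquad X\sim\mathcal N(0,I_d).$$

**Lemma 4.** Let $b(\omega)=\beta(R(\omega-\omega_0))$, where $R\ge1$, $\omega_0\in[0,4]^k$, and $\beta$ is smooth and supported in $[-1,1]^k$. Then $b=\mathcal K\mu$ for a measure with $\|\mu\|\le CR^3\|\beta\|_{C^{2d+2}}$.

**Proof:** On even densities, $\mathcal K$ is a positive multiple of the square of the cosine transform $\mu\mapsto\int|u^\top v|\,\mu(dv)$. On spherical harmonics of even degree $l$, that transform has eigenvalue $\pm c_d\,\Gamma(\frac{l-1}2)/\Gamma(\frac{l+d+1}2)$ [18]. So $\mathcal K$ is inverted on even functions by the multiplier
$$\kappa(l)=c\,\Big(\Gamma\big(\tfrac{l+d+1}2\big)\big/\Gamma\big(\tfrac{l-1}2\big)\Big)^2 .$$
This function is smooth on $[0,\infty)$, and Stirling's expansion gives $|\kappa^{(i)}(l)|\le C_i(1+l)^{d+2-i}$.

The Cesàro means of order $d-1$ of spherical harmonic expansions are uniformly bounded on $L^1(\mathbb S)$ [19, Chapter 2]. Sum by parts $d$ times. It follows that, for smooth $\psi$ on $[0,\infty)$ vanishing beyond $2$ and for $N\ge1$, the multiplier $\psi(l/N)$ has norm at most $C\|\psi\|_{C^d}$ on $L^1$.

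Split $\kappa$ by a smooth dyadic partition of unity, and let $\mu_N$ be the resulting piece of $\mu=\mathcal K^{-1}b$ at scale $N=1,2,4,\dots$. Let $\mathcal L$ be the spherical Laplacian, whose eigenvalues are $-l(l+d-2)$. The support of $b$ has measure $O(R^{-k})$. Hence
$$\|\mu_N\|\le CN^{d+2}\|b\|_{L^1}\le CN^{d+2}R^{-k}\|\beta\|_\infty,$$
and, for $N\ge2$,
$$\|\mu_N\|\le CN^{-d}\|\mathcal L^{d+1}b\|_{L^1}\le CN^{-d}R^{2d+2-k}\|\beta\|_{C^{2d+2}}.$$
Use the first bound for $N\le R$ and the second for $N>R$. The claim follows because $d+2-k=3$. ∎

**Lemma 5.** Let $0<t_1\le\dots\le t_m$. There are distinct points $\omega_j\in(0,1)^k$ and a smooth function $g=\mathcal K\mu$, supported in $[-1,2]^k$, such that

1. $0\le g\le t_m$;
2. $g$ has a strict local maximum of value $t_j$ at $\omega_j$;
3. $\|\mu\|\le C\big(t_1+(t_m-t_1)m^{3/k}\big)$.

**Proof:** Let $T\ge0$ be the least integer with $2^{kT}\ge m$. Repeat $t_m$ until there are $2^{kT}$ values.

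**Nested cubes.** Start from $[0,1]$. At step $s=1,\dots,T$, remove the open middle fraction $(T-s+2)^{-2}$ of every interval. Since $\prod_{j\ge2}(1-j^{-2})=1/2$, the intervals at level $s$ have length between $2^{-s-1}$ and $2^{-s}$. Their $k$-fold products are the cubes of level $s$.

Let $\delta_s$ be the least sup-norm distance between distinct cubes of level $s$, and set $\delta_0=1/2$. This sequence is nonincreasing. The gaps made at step $i$ have length at least $2^{-i}(T-i+2)^{-2}$. Since $2^j/(1+j/2)^2\ge1/2$ for all integers $j\ge0$, we obtain
$$2^{-s-1}(T-s+2)^{-2}\le\delta_s\le2^{-s-1}.$$

For a cube $Q$ of level $s$, choose a smooth cutoff $0\le b_Q\le1$ that equals $1$ on $Q$ and is supported within sup-norm distance $\delta_s/3$ of $Q$. It can be taken of the form in Lemma 4, with
$$R=2^s,\qquad\|\beta\|_{C^{2d+2}}\le C(T-s+2)^{4d+4}.$$

**The function.** Assign the values in increasing order to the cubes of level $T$, listed so that the descendants of every cube are consecutive. Let $t(Q)$ be the least value assigned inside $Q$, and let $\hat Q$ be the parent of $Q$. Put
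$$g_0=t_1b_{[0,1]^k}+\sum_{s=1}^T\ \sum_{Q\text{ of level }s}\big(t(Q)-t(\hat Q)\big)\,b_Q .$$
All coefficients are nonnegative. At any point, the cubes with $b_Q\ne0$ are nested, by the choice of supports. Telescoping shows that $0\le g_0\le t_m$, and that $g_0=t_j$ on the $j$-th cube of level $T$.

**Its cost.** The ranges of values inside different cubes of one level overlap at most at their endpoints. So the coefficients at each level $s\ge1$ sum to at most $2^k(t_m-t_1)$. By Lemma 4, $g_0=\mathcal K\mu_0$ with
$$\|\mu_0\|\le Ct_1+C(t_m-t_1)\sum_{s=1}^T8^s(T-s+2)^{4d+4}\le Ct_1+C(t_m-t_1)8^T,$$
and $8^T\le8m^{3/k}$.

Finally, let $\omega_j$ be the center of the $j$-th cube of level $T$. Choose a smooth $b\ge0$, supported in these cubes, that equals $\|\omega-\omega_j\|^2$ near each $\omega_j$. By Lemma 4, $g=g_0-\zeta b$ has all three properties for sufficiently small $\zeta>0$. ∎

We also fix a smooth radial probability density $p$ supported in the unit ball, and put $c_p=d^{-1}\int\|x\|^2p(x)\,dx$. By homogeneity,
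$$\int p(x)f_\mu(x)(u^\top x)_+\,dx=c_p\,\mathcal K\mu(u),\qquad\text{and}\qquad\|pf_\mu\|_{\mathcal F}\le C\|\mu\|\tag{8}$$
by Lemma 2.

## Appendix F: Proof of Theorem 3

**Proof:** Order the coefficients and apply Lemma 5 with $t_j=\lambda_j$. If $c=c(d,\varepsilon)$ is small enough, the hypotheses give $\|\mu\|\le\varepsilon c_p/4$. Define $\theta$ by
$$a_j=m^{-1/2},\qquad w_j=m^{-1/2}u(\omega_j),$$
and let $f$ be its network. Then $0\le f\le1$ on the unit ball.

**The distribution.** Write $\sigma=\ell'$, and let $\mathbb P=(1-\varepsilon)\mathbb P_0+\varepsilon\mathbb P_1$, where:

- Under $\mathbb P_0$, the label is uniform. Given $Y$, the input has a fixed smooth density supported in the ball of radius $1/(8\sqrt d)$ around $Ye_1/4-e_d/2$.
- Under $\mathbb P_1$, the input has density $p$, and
$$\mathbb P_1(Y=1\mid X)=\sigma(f(X))+\frac{f_\mu(X)}{\varepsilon c_p}\in[0,1].$$

Assumption 2 holds with $Z=Y$, by Lemma 2 and (8). Assumption 3 holds with $h(x)=\frac12(x_1)_+-\frac12(-x_1)_+$ and $\gamma=1/16$.

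On the support of $\mathbb P_0$ we have $(\omega,1)^\top x\le-1/8$ for every $\omega\in[0,1]^k$. Hence $f$, and every network with parameters near $\theta$, vanishes there and has error at least $1-\varepsilon$.

**Local minimality.** Since $\sigma(t)+\sigma(-t)=1$, under $\mathbb P_1$ we have
$$\mathbb E[z\mid X]=\mathbb P_1(Y=1\mid X)-\sigma(f(X))=f_\mu(X)/(\varepsilon c_p).$$
By (8), $G(u(\omega))=g(\omega)$ on $[0,1]^k$. Thus $\theta$ satisfies the identities in part 1 of Lemma 1, and (1) applies.

For $\theta'$ near $\theta$, we have $a'_j>0$ and $G(w'_j)\le\lambda_j\|w'_j\|$, with equality only if $w'_j$ has the direction of $w_j$. The $j$-th bracket in (1) is then at least $\frac{\lambda_j}2(a'_j-\|w'_j\|)^2$. So $\theta$ is a local minimum.

Suppose that such a $\theta'$ has the same loss. Then $a'_j=\|w'_j\|$, and all directions are unchanged. Strict convexity of $\ell$ forces the two networks to agree $p$-almost everywhere, and hence everywhere by homogeneity. ReLUs with distinct kink hyperplanes are linearly independent, so $\theta'=\theta$.

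**Persistence.** On the boundary of a small ball around $\theta$, the loss exceeds $L(\theta;\lambda)$ by a positive amount. Every continuous function sufficiently close to $L(\cdot\,;\lambda)$ on this ball therefore has a local minimum inside it. This covers nearby $\lambda$. By the uniform law of large numbers, it also covers $L_n$ for all large $n$. ∎

## Appendix G: Proof of Theorem 4

**Proof:** **(1)** Let $\theta$ be a local minimum and put $H=\max_{\mathbb S}|G|$. By part 1 of Lemma 1,
$$\mathcal E(\theta)+\sum_j\lambda_ja_j^2=\mathbb E[zf^*]\le H.\tag{9}$$
The Cauchy–Schwarz inequality gives $H^2\le\mathcal E(\theta)/2$, so $H\le1/2$. It suffices to show that $H\le2\alpha$. Suppose instead that $H>2\alpha$.

Since every $\lambda_j\ge\alpha$, (9) gives $\sum_j|a_j|\|w_j\|\le H/\alpha$. By (8), Lemma 3 applies to $G$ with $\rho=p\,(f^*-f)/c_p$ and $K\le CH/\alpha$. Take $\eta=0$ and $R=\lceil C_1\alpha^{-1/3}\rceil$, with $C_1$ large. The coefficients of the active neurons then lie in at most $CR^k$ intervals of total length at most $H/8$.

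Put $M=m/\ln(1/\alpha)$, so that $\lambda_j=e^{-j/M}$. At least $M\ln2-1$ coefficients lie in $[H/2,H)$, and they are at least $H/(2M)$ apart. By part 3 of Lemma 1, all of these neurons are active. However, the intervals contain at most $CR^k+M/4$ of their coefficients. This is a contradiction once $M\ge C\alpha^{-k/3}$.

**(2)** Put $R=m^{1/k}$ and $H=c_0R^{-3}$, with $c_0$ small. Apply Lemma 5 to those coefficients that are at most $H$, obtaining $g_1=\mathcal K\mu_1$ and points $\omega_j$. If there are none, take $\mu_1=0$.

Fix a smooth $0\le\beta\le1$, supported in $[-1,1]^k$, with $\beta(0)=1$. Let $\omega_0=(4,\dots,4)$, and use Lemma 4 to write
$$g_2(\omega)=H\beta(R(\omega-\omega_0))=\mathcal K\mu_2 .$$
The measure $\mu=\mu_1+\mu_2$ satisfies $\|\mu\|\le CHR^3\le1/2$. The supports of $g_1$ and $g_2$ are disjoint, so $0\le g_1+g_2\le H$.

If $\lambda_j\le H$, set $a_j=(2m)^{-1/2}$ and $w_j=a_ju(\omega_j)$. Make all other neurons inactive. Let $f$ be the resulting network. Then $f^*=f+f_\mu$ is a teacher, the residual is $f_\mu$, and $G=g_1+g_2$ on $\mathbb S$.

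Inequality (1) applies. The bracket of an inactive neuron is at least $\frac12(\lambda_j-H)(a_j'^2+\|w'_j\|^2)$, and $\lambda_j>H$. The active neurons are treated exactly as in Appendix F. Hence $\theta$ is a strict local minimum.

To bound its error, put $v_i=(\omega_0+ie_1/R,\,1)$ for $i=-1,0,1$, and let
$$q(x)=2(v_0^\top x)_+-(v_1^\top x)_+-(v_{-1}^\top x)_+ .$$
Since $G(v_{\pm1})=0$, we have $\mathbb E[f_\mu q]=2G(v_0)\ge2H$. Also
$$|q(x)|\le R^{-1}|x_1|\,\mathbb 1\{|v_0^\top x|\le|x_1|/R\}.$$
Integrating first over $x_d$ gives $\mathbb Eq^2\le CR^{-3}$. By the Cauchy–Schwarz inequality,
$$\mathcal E(\theta)=\mathbb Ef_\mu^2\ge cH^2R^3=c\,c_0^2\,m^{-3/k}.$$

If all coefficients are equal, Lemma 5 gives $\|\mu_1\|\le CH$ for every $m$. The same argument with $R=1$ then gives $\mathcal E(\theta)\ge c\,c_0^2$.

For the final display of the theorem, take $\alpha=C(\ln m/m)^{3/k}$ in part 1 when $m$ is large. The remaining values of $m$ are covered by $\mathcal E(\theta)\le H\le1/2$. ∎
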